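# Event-triggered distributed nonconvex optimization with accelerated rate and per-agent broadcast bounds

Claude

*Autonomous unpublished manuscript*

Abstract— **This work considers the minimization of an average of $n$ smooth nonconvex functions over a fixed, connected, undirected network with a doubly stochastic matrix $P$ and a known bound $\sigma_2(P)\le\beta<1$. Liu and Shi proved that gradient tracking with a progress-based trigger reaches accuracy $\epsilon$ in $o(1/\epsilon)$ iterations. We observe that, under their parameter conditions, no broadcast is ever skipped. We then develop a deterministic event-triggered method that retains their conclusions and needs $O(1/\epsilon)$ gradient evaluations per agent and $O(1/(\sqrt{1-\beta}\,\epsilon))$ communication rounds. Agent $i$ broadcasts only $O(\sqrt{(1-p_{ii})/(1-\beta)}/\epsilon+\log n)$ times, whereas the bounds for Chebyshev-accelerated methods charge every agent for the largest value of $1-p_{jj}$ in the network. The leading term is worst-case optimal among deterministic, anonymous, zero-respecting algorithms that treat all coordinates alike. On explicit weighted networks, the method uses polynomially fewer broadcasts in the worst case than any zero-respecting algorithm whose agents broadcast in the same rounds.**

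## I. Introduction

Many learning and control problems ask a network of agents to minimize a sum of private cost functions by exchanging messages with their neighbors [1]. When transmissions are expensive, two quantities matter: the number of communication rounds, and the number of those rounds in which each agent transmits.

The first quantity is well understood for smooth nonconvex problems. Chebyshev-accelerated methods reach a squared gradient norm of $\epsilon$ in $O(\sqrt{\chi}/\epsilon)$ rounds, in some cases up to logarithms, where $\chi$ is the condition number of the weighted Laplacian [2]–[4]. This order is optimal [2]. In these methods, every agent transmits in every round.

Event-triggered communication addresses the second quantity. For nonconvex problems, convergence has been established with prescribed or dynamically decaying thresholds [5]–[8]. Bounds on the number of transmissions are available for lazy aggregation with a server [9] and for strongly convex decentralized problems [10], where the savings come from differences among the cost functions. Closest to this work, Liu and Shi [11] let an agent broadcast when its innovation exceeds a multiple of its latest progress. They proved asymptotic consensus and stationarity, and an iteration complexity of $o(1/\epsilon)$. To our knowledge, none of these results guarantees fewer broadcasts than [2]–[4] for nonconvex problems on general networks. In fact, the conditions of [11] make every agent broadcast at every iteration (Proposition 1).

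In this work, we strengthen the main theorem of [11], under the same assumptions, with a new scheduler and mixing step. The contributions are as follows.

- We retain both conclusions of that theorem, with a network-independent step-size and $O(1/\sqrt{1-\beta})$ rounds per iteration. Agent $i$ broadcasts $O(\sqrt{(1-p_{ii})/(1-\beta)})$ times per iteration on average, apart from an additive $O(\log n)$ in its total (Theorem 1). The corresponding bound from [2]–[4] has $\max_j(1-p_{jj})$ in place of $1-p_{ii}$.
- We prove a matching worst-case lower bound for deterministic, anonymous, coordinate-blind and zero-respecting algorithms (Theorem 2). This class contains both our method and that of [11].
- We give weighted networks on which the saving is polynomial in $n$ against all zero-respecting methods whose agents broadcast in the same rounds (Section V).

Several ingredients have earlier sources. Updating a coordinate at a rate proportional to the square root of its curvature comes from randomized accelerated coordinate descent [12], [13]. That technique also gives accelerated pairwise gossip for averaging and strongly convex problems, with guarantees in expectation [14]. Our main step is to show that a deterministic progress-based trigger can replace the random sampling. Triggers with an internal state appear in [15], and our expanding and contracting threshold resembles the zooming quantizer of [16]. The lower bound combines a chain function [17], its splitting between distant agents [2], [18], and the symmetry argument for anonymous networks [19].

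Our comparison concerns methods that, like [11], run from local weights alone. With a leader, one can instead aggregate over a spanning tree using two broadcasts per agent and gradient step. With randomness, one can use a random-walk token [20]. We make no claim against such methods.

Section II states the problem and revisits [11]. Section III develops the algorithm, and Section IV proves the upper and lower bounds. Section V gives examples, and Section VI concludes.

## II. Problem Statement and Preliminaries

### A. Basic Set-up

A group of $n\ge2$ agents seeks a stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f^*=\inf f>-\infty$ and $f_i$ is known only to agent $i$. Links are bidirectional, and communication takes place in synchronous rounds. A *broadcast* is one message sent by one agent to all its neighbors $\mathcal N_i$.

*Assumption 1:* The graph is connected. The matrix $P=[p_{ij}]$ is doubly stochastic with a positive diagonal, and $p_{ij}>0$ for $j\ne i$ only if $j\in\mathcal N_i$. Its second largest singular value satisfies $\sigma_2(P)\le\beta<1$.

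*Assumption 2:* Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.

Agent $i$ knows $L$, $\beta$, and the weights $p_{ij},p_{ji}$ of its own links. All agents start from a common point $x^{(0)}$. We write

$$a_i=1-p_{ii},\qquad \lambda=1-\beta,$$

$$\Delta_f=f(x^{(0)})-f^*,\qquad \zeta^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^{(0)})-\nabla f(x^{(0)})\|^2 .$$

### B. DOGT and ET-DOGT

Distributed optimization with gradient tracking (DOGT) [21], [22] performs

$$x_i^{(t+1)}=\sum_jp_{ij}\big(x_j^{(t)}-\alpha s_j^{(t)}\big),\qquad s_i^{(t+1)}=\sum_jp_{ij}s_j^{(t)}+\nabla f_i(x_i^{(t+1)})-\nabla f_i(x_i^{(t)}). \tag{2}$$

In its event-triggered variant ET-DOGT [11], neighbors use the last broadcast value $\hat q_i$ of $q_i=[x_i;\alpha s_i]$. Initially $\hat q_i^{(0)}=q_i^{(0)}$, and agent $i$ broadcasts at time $t$ if

$$\|\hat q_i^{(t-1)}-q_i^{(t)}\|^2\ge\eta\|x_i^{(t)}-x_i^{(t-1)}\|^2. \tag{3}$$

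*Proposition 1:* Under the hypotheses of [11, Theorem 1], $\eta<1/6$, and every agent broadcasts at every iteration.

*Proof:* The conditions $\rho_x>0$ and $\rho_q>0$ in [11, Lemma 2] imply, for the Lyapunov weight $\gamma'>0$ used there,

$$3\eta\gamma'<1-\frac{(1+\beta)^2}{4}\le1-\beta,\qquad \gamma'>\frac{2\|P-I\|^2}{1-\beta}.$$

A unit vector $v\perp\mathbf 1$ satisfies $\|Pv-v\|\ge1-\beta$. Hence $\gamma'>2(1-\beta)$ and $\eta<1/6$.

If $\hat q_i^{(t-1)}=q_i^{(t-1)}$, the left side of (3) is at least $\|x_i^{(t)}-x_i^{(t-1)}\|^2$. Then (3) holds and $\hat q_i^{(t)}=q_i^{(t)}$. The claim follows by induction. ■

## III. Algorithm Development

### A. Event-triggered Communication

We replace the multiplication by $P$ in (2) with an averaging routine, called Mix. Set

$$w_{ij}=\frac{p_{ij}+p_{ji}}2,\qquad \omega_i=\frac{\sqrt{a_i}}4,\qquad \gamma=\frac1{260},\qquad K=\left\lceil\frac{2500}{\sqrt\lambda}\right\rceil .$$

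Superscripts without parentheses count rounds within one call of Mix.

Agent $i$ enters with a vector $q_i^0$ and a threshold $\rho_i^0>0$. It broadcasts $\hat q_i^0=q_i^0$ and sets a momentum variable $u_i^0=0$. In each round $k=0,\dots,K-1$, it carries out the following steps.

1) *Update.* Compute

$$v_i^k=u_i^k+\gamma\hat q_i^k,\qquad \Delta q_i^k=-\sum_{j\in\mathcal N_i}w_{ij}(v_i^k-v_j^k),\qquad q_i^{k+1}=q_i^k+\Delta q_i^k. \tag{4}$$

2) *Progress test.* A *progress event* occurs if $\|\Delta q_i^k\|>\omega_i\rho_i^k$. Set

$$(\rho_i^{k+1},\,c_i^k)=\begin{cases}\big(2\|\Delta q_i^k\|/\omega_i,\ \ \Delta q_i^k/(2a_i)\big)&\text{at a progress event},\\[2pt] \big((1-\omega_i)\rho_i^k,\ \ 0\big)&\text{otherwise},\end{cases} \tag{5}$$

and $u_i^{k+1}=v_i^k+c_i^k$. At a progress event, broadcast the correction $c_i^k$.

3) *Innovation test.* An *innovation event* occurs if $\|q_i^{k+1}-\hat q_i^k\|>\rho_i^{k+1}$. In that case, broadcast $\hat q_i^{k+1}=q_i^{k+1}$. Otherwise, keep $\hat q_i^{k+1}=\hat q_i^k$.

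The routine returns

$$q_i^{\rm out}=\frac1K\sum_{k=0}^{K-1}q_i^k,\qquad \rho_i^{\rm out}=\frac{\rho_i^K}{8}. \tag{6}$$

Each agent can maintain exact copies of its neighbors' $u_j$, $v_j$ and $\hat q_j$, because silence means that $c_j=0$ and $\hat q_j$ is unchanged. The thresholds stay positive, and the innovation test enforces

$$\|q_i^k-\hat q_i^k\|\le\rho_i^k. \tag{7}$$

At a progress event, $\|q_i^{k+1}-\hat q_i^k\|\le\rho_i^k+\|\Delta q_i^k\|\le\rho_i^{k+1}$, so the two events never coincide. A message therefore consists of one vector of the size of $q_i$ and one bit indicating its type.

As in (3), the threshold is a multiple of local progress. Here it follows the recent peak of the progress and then decays, so a single short step cannot make it collapse. Each increase of the threshold is accompanied by a correction, which lowers the disagreement in $u$ enough to pay for the errors that the larger threshold permits.

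### B. Optimization Algorithm

---

**Algorithm 1** Accelerated event-triggered DOGT

**Input:** $x^{(0)}$, $\rho_0>0$, $\alpha=1/(20L)$

**Output:** $x_i^{(t)}$, $t=1,2,\dots$

**Initialize:** $x_i^{(0)}=x^{(0)}$, $s_i^{(0)}=\nabla f_i(x^{(0)})$, $\rho_i^{(0)}=\rho_0$

**for** $t=0,1,\dots$, each agent $i$ synchronously **do**

1. Run Mix with $q_i^0=[x_i^{(t)}-\alpha s_i^{(t)};\ \alpha s_i^{(t)}]$ and $\rho_i^0=\rho_i^{(t)}$.
2. Write $q_i^{\rm out}=[x_i^{(t+1)};\ \alpha y_i^{(t)}]$ and set $\rho_i^{(t+1)}=\rho_i^{\rm out}$.
3. Set $s_i^{(t+1)}=y_i^{(t)}+\nabla f_i(x_i^{(t+1)})-\nabla f_i(x_i^{(t)})$.

**end for**

---

One iteration uses $K+1$ rounds and one new gradient per agent. No identifiers or random numbers are needed.

## IV. Rate Analysis

### A. Analysis Set-up

For local vectors $z_1,\dots,z_n$, denote

$$\mathbf z=[z_1;\dots;z_n],\qquad \overline z=\frac1n\sum_iz_i,\qquad \tilde{\mathbf z}=\mathbf z-\mathbf 1\otimes\overline z.$$

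Let $\boldsymbol\rho=(\rho_1,\dots,\rho_n)$, and let $\mathcal L=I-(P+P^T)/2$ act blockwise on stacked vectors. Then $\Delta\mathbf q^k=-\mathcal L\mathbf v^k$, and

$$\lambda\|\tilde{\mathbf z}\|^2\le\langle\mathbf z,\mathcal L\mathbf z\rangle=\frac12\sum_{i\ne j}w_{ij}\|z_i-z_j\|^2\le2\sum_ia_i\|z_i\|^2. \tag{8}$$

The first inequality follows from $\|P\tilde{\mathbf z}\|\le\beta\|\tilde{\mathbf z}\|$. Applying it to the $i$-th coordinate vector gives $a_i\ge\lambda(1-1/n)$. Hence

$$\lambda/2\le a_i<1,\qquad \sqrt{\lambda/32}\le\omega_i<1/4. \tag{9}$$

Since $\sum_i\Delta q_i^k=0$, Mix preserves the network average. By induction,

$$\overline x^{(t+1)}=\overline x^{(t)}-\alpha\overline s^{(t)},\qquad \overline s^{(t)}=\frac1n\sum_i\nabla f_i(x_i^{(t)}). \tag{10}$$

This gives the following standard descent estimate, proved in the Appendix.

*Lemma 1:* Under Assumptions 1 and 2,

$$\frac2\alpha\Big(f(\overline x^{(t+1)})-f(\overline x^{(t)})\Big)\le-\|\nabla f(\overline x^{(t)})\|^2-(1-\alpha L)\|\overline s^{(t)}\|^2+\frac{L^2}n\|\tilde{\mathbf x}^{(t)}\|^2 .$$

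### B. Rate Analysis

We first study one call of Mix through the energy

$$W^k=\gamma^{-1}\langle\mathbf u^k,\mathcal L\mathbf u^k\rangle+\|\tilde{\mathbf q}^k\|^2+2\|\boldsymbol\rho^k\|^2 .$$

*Lemma 2:* Under Assumption 1, for $0\le k<K$,

$$W^{k+1}\le W^k-\sum_i\omega_i(\rho_i^k)^2.$$

*Proof:* We drop the index $k$ and mark the next round by $+$. Let $E$ be the set of agents with a progress event. Using $\mathbf u^+=\mathbf v+\mathbf c$, (5) and (8),

$$\langle\mathbf u^+,\mathcal L\mathbf u^+\rangle\le\langle\mathbf v,\mathcal L\mathbf v\rangle-2\langle\Delta\mathbf q,\mathbf c\rangle+2\sum_ia_i\|c_i\|^2=\langle\mathbf v,\mathcal L\mathbf v\rangle-\sum_{i\in E}\frac{\|\Delta q_i\|^2}{2a_i}.$$

Convexity of the quadratic form gives

$$\langle\mathbf v,\mathcal L\mathbf v\rangle\le\langle\mathbf u,\mathcal L\mathbf u\rangle+2\langle\mathcal L\mathbf v,\mathbf v-\mathbf u\rangle=\langle\mathbf u,\mathcal L\mathbf u\rangle-2\gamma\langle\Delta\mathbf q,\hat{\mathbf q}\rangle .$$

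Because $\Delta\mathbf q$ has zero average,

$$\|\tilde{\mathbf q}^+\|^2=\|\tilde{\mathbf q}\|^2+2\langle\Delta\mathbf q,\mathbf q\rangle+\|\Delta\mathbf q\|^2.$$

Combining these relations with (7) yields $W^+-W\le\sum_i\xi_i$, where

$$\xi_i=2\rho_i\|\Delta q_i\|+\|\Delta q_i\|^2+2(\rho_i^+)^2-2\rho_i^2-\mathbb 1_{\{i\in E\}}\frac{130}{a_i}\|\Delta q_i\|^2 .$$

If $i\notin E$, then $\|\Delta q_i\|\le\omega_i\rho_i$ and $\rho_i^+=(1-\omega_i)\rho_i$. Since $\omega_i<1/4$,

$$\xi_i\le(-2\omega_i+3\omega_i^2)\rho_i^2\le-\omega_i\rho_i^2.$$

If $i\in E$, then $2(\rho_i^+)^2=128\|\Delta q_i\|^2/a_i$. Using $2\rho_i\|\Delta q_i\|\le\rho_i^2+\|\Delta q_i\|^2$ and $a_i<1$,

$$\xi_i\le-\rho_i^2+\Big(2-\frac2{a_i}\Big)\|\Delta q_i\|^2\le-\omega_i\rho_i^2 .$$

Summing over $i$ proves the claim. ■

*Lemma 3:* Under Assumption 1, every call of Mix satisfies

$$\|\tilde{\mathbf q}^{\rm out}\|^2+2\|\boldsymbol\rho^{\rm out}\|^2\le\frac14\Big(\|\tilde{\mathbf q}^0\|^2+2\|\boldsymbol\rho^0\|^2\Big).$$

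*Proof:* The right side equals $W^0/4$. Let $S_i=\sum_{k<K}\rho_i^k$. Lemma 2, (8), (9) and the Cauchy–Schwarz inequality give

$$\|\tilde{\mathbf u}^K\|^2\le\frac{\gamma W^0}\lambda,\qquad \|\boldsymbol\rho^K\|^2\le\frac{W^0}2,\qquad \sum_iS_i^2\le K\sqrt{\frac{32}\lambda}\,W^0. \tag{11}$$

Summing $\mathbf u^{k+1}=\mathbf u^k+\gamma\hat{\mathbf q}^k+\mathbf c^k$ over $k<K$, we obtain

$$K\mathbf q^{\rm out}=\gamma^{-1}\mathbf u^K-\gamma^{-1}\sum_{k<K}\mathbf c^k+\sum_{k<K}(\mathbf q^k-\hat{\mathbf q}^k). \tag{12}$$

By (7), the $i$-th block of the last sum has norm at most $S_i$.

It remains to bound the corrections. At a progress event, $\rho_i^{k+1}-\rho_i^k\ge\|\Delta q_i^k\|/\omega_i$ and $\|c_i^k\|=\|\Delta q_i^k\|/(32\omega_i^2)$. In any other round, both $c_i^k$ and $\rho_i^{k+1}-\rho_i^k+\omega_i\rho_i^k$ vanish. Therefore

$$\|c_i^k\|\le\frac{\rho_i^{k+1}-\rho_i^k+\omega_i\rho_i^k}{32\,\omega_i}\quad\text{for all }k,\qquad\text{so}\qquad \sum_{k<K}\|c_i^k\|\le\frac1{32}\Big(\frac{\rho_i^K}{\omega_i}+S_i\Big).$$

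By (9) and (11), the vector with entries $\rho_i^K/\omega_i$ has norm at most $4\sqrt{W^0/\lambda}$.

Now subtract the network average in (12), which does not increase the norm of any term. Since $K\sqrt\lambda\ge2500$,

$$\frac{\|\tilde{\mathbf q}^{\rm out}\|}{\sqrt{W^0}}\le\frac{\sqrt{260}+260/8}{K\sqrt\lambda}+\Big(1+\frac{260}{32}\Big)\frac{32^{1/4}}{(K\sqrt\lambda)^{1/2}}\le\frac{49}{2500}+\frac{22}{50}<0.46 .$$

Finally, $2\|\boldsymbol\rho^{\rm out}\|^2\le W^0/64$ by (6) and (11), and $0.46^2+1/64<1/4$. ■

Next, we count the broadcasts.

*Lemma 4:* Under Assumption 1, the number $N_i(T)$ of broadcasts by agent $i$ in the first $T$ iterations satisfies

$$N_i(T)\le\big(\sqrt{a_i}\,K+4\big)T+\log_2\frac{\rho_i^{(T)}}{\rho_0}.$$

*Proof:* We use $1-\omega\ge2^{-2\omega}$, valid for $\omega\in[0,1/2]$.

A progress event at least doubles the threshold. Any other round multiplies it by $1-\omega_i$, and the end of a call divides it by $8$. If there are $N'$ progress events in total, then $\rho_i^{(T)}\ge2^{N'-2\omega_iKT-3T}\rho_0$. Thus

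$$N'\le(2\omega_iK+3)T+\log_2(\rho_i^{(T)}/\rho_0).$$

For innovation events, define

$$\psi^k=1+\frac{\|q_i^k-\hat q_i^k\|}{\rho_i^k},\qquad \psi_-^{k+1}=1+\frac{\|q_i^{k+1}-\hat q_i^k\|}{\rho_i^{k+1}} .$$

Without a progress event,

$$\psi_-^{k+1}\le1+\frac{\psi^k-1+\omega_i}{1-\omega_i}=\frac{\psi^k}{1-\omega_i}.$$

With one, $\psi_-^{k+1}\le\psi^k+\omega_i/2\le\psi^k/(1-\omega_i)$. In both cases $\psi_-^{k+1}\le2^{2\omega_i}\psi^k$.

An innovation event occurs exactly when $\psi_-^{k+1}>2$, and it resets $\psi^{k+1}$ to $1$. Otherwise $\psi^{k+1}=\psi_-^{k+1}$. Since $\psi^0=1$, each innovation event requires more than $1/(2\omega_i)$ rounds since the previous one, or since the start of the call. There are thus at most $2\omega_iK$ of them per call.

Adding the opening broadcast of each call and using $4\omega_i=\sqrt{a_i}$ completes the proof. ■

For the outer iteration, define

$$Z^{(t)}=\Big(\|\tilde{\mathbf x}^{(t)}\|^2+\alpha^2\|\tilde{\mathbf s}^{(t)}\|^2+2\|\boldsymbol\rho^{(t)}\|^2\Big)^{1/2},$$

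together with the Lyapunov function and the residual

$$V^{(t)}=40L\big(f(\overline x^{(t)})-f^*\big)+\frac{20L^2}n(Z^{(t)})^2,$$

$$r^{(t)}=\|\nabla f(\overline x^{(t)})\|^2+\frac12\|\overline s^{(t)}\|^2+\frac{L^2}n(Z^{(t)})^2 .$$

Like the residual in [11], $r^{(t)}$ accounts for stationarity, both consensus errors, and the triggering error.

*Lemma 5:* Under Assumptions 1 and 2, $V^{(t+1)}\le V^{(t)}-r^{(t)}$.

*Proof:* We drop the index $t$. The matrix $\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$ has norm $\phi=(1+\sqrt5)/2$, so the call of Mix starts with $W^0\le\phi^2Z^2$. By Lemma 3,

$$\Big(\|\tilde{\mathbf x}^+\|^2+\alpha^2\|\tilde{\mathbf y}\|^2+2\|\boldsymbol\rho^+\|^2\Big)^{1/2}\le\frac\phi2Z .$$

In particular, by (10),

$$\|\mathbf x^+-\mathbf x\|\le\|\tilde{\mathbf x}^+\|+\|\tilde{\mathbf x}\|+\alpha\sqrt n\|\overline s\|\le\Big(1+\frac\phi2\Big)Z+\alpha\sqrt n\|\overline s\| .$$

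Assumption 2 gives $\|\mathbf s^+-\mathbf y\|\le L\|\mathbf x^+-\mathbf x\|$. Since $\alpha L=1/20$ and $\phi/2+(1+\phi/2)/20<0.9$,

$$Z^+\le\frac\phi2Z+\alpha L\|\mathbf x^+-\mathbf x\|\le0.9\,Z+0.1\cdot\frac{\alpha\sqrt n\|\overline s\|}{2}.$$

By convexity, $(Z^+)^2\le0.9Z^2+n\alpha^2\|\overline s\|^2/40$. Hence

$$\frac{20L^2}n\big((Z^+)^2-Z^2\big)\le-\frac{2L^2}nZ^2+\frac{\|\overline s\|^2}{800}.$$

Adding Lemma 1, with $2/\alpha=40L$ and $\|\tilde{\mathbf x}\|\le Z$, proves the claim. ■

*Theorem 1:* Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with any $\rho_0>0$. Let $T_\epsilon=\min\{t:r^{(t)}\le\epsilon\}$. Then the following hold.

i) $\|\tilde{\mathbf x}^{(t)}\|\to0$ and $\sum_i\nabla f_i(x_i^{(t)})\to0$.

ii) $T_\epsilon=o(1/\epsilon)$ as $\epsilon\to0$, and for every $\epsilon>0$,

$$T_\epsilon\le\frac{V^{(0)}}\epsilon,\qquad V^{(0)}=40L\Delta_f+\frac{\zeta^2}{20}+40L^2\rho_0^2 .$$

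These iterations use at most $2502\,T_\epsilon/\sqrt{1-\beta}$ rounds.

iii) If $\epsilon\le L^2\rho_0^2$, then for every agent $i$,

$$N_i(T_\epsilon)\le2508\sqrt{\frac{1-p_{ii}}{1-\beta}}\;T_\epsilon+\frac12\log_2n,$$

and in total,

$$\sum_{i=1}^nN_i(T_\epsilon)\le2508\,T_\epsilon\sum_{i=1}^n\sqrt{\frac{1-p_{ii}}{1-\beta}} .$$

iv) If, in addition, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$ and some $\mu\in(0,L]$, then $r^{(t)}\le(1-\mu/(20L))^tV^{(0)}$.

*Proof:* i) Lemma 5 and $V^{(t)}\ge0$ give $\sum_tr^{(t)}\le V^{(0)}$. Hence $r^{(t)}\to0$, and the claims follow from (10).

ii) Since $r^{(t)}>\epsilon$ for $t<T_\epsilon$,

$$\epsilon T_\epsilon\le\sum_{t\ge0}\min\{r^{(t)},\epsilon\}\le V^{(0)}.$$

The middle sum tends to zero with $\epsilon$ by dominated convergence. The value of $V^{(0)}$ follows from $\tilde{\mathbf x}^{(0)}=0$ and $\|\tilde{\mathbf s}^{(0)}\|^2=n\zeta^2$. Each iteration takes $K+1\le2502/\sqrt\lambda$ rounds.

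iii) By (9),

$$\sqrt{a_i}K+4\le2500\sqrt{a_i/\lambda}+5\le2508\sqrt{a_i/\lambda}.$$

At $T=T_\epsilon$ we have $2L^2\|\boldsymbol\rho^{(T)}\|^2/n\le\epsilon$, so $\|\boldsymbol\rho^{(T)}\|^2\le n\rho_0^2$. Each logarithm in Lemma 4 is therefore at most $\frac12\log_2n$. By Jensen's inequality, their sum is at most $\frac n2\log_2\big(\|\boldsymbol\rho^{(T)}\|^2/(n\rho_0^2)\big)\le0$.

iv) The additional condition gives $r^{(t)}\ge\frac\mu{20L}V^{(t)}$. Lemma 5 then yields geometric decay of $V^{(t)}$, and it also gives $r^{(t)}\le V^{(t)}$. ■

*Remark 1:* For a given target $\epsilon$, the choice $\rho_0=\sqrt\epsilon/L$ gives $T_\epsilon=O(1+(L\Delta_f+\zeta^2)/\epsilon)$ with an absolute constant. To compare with [2]–[4], note that the largest eigenvalue of $\mathcal L$ lies between $\max_ja_j$ and $2\max_ja_j$. When $\lambda$ is the spectral gap of $\mathcal L$, their network factor $\sqrt\chi$ is thus of order $\sqrt{\max_ja_j/\lambda}$ for every agent. Theorem 1 replaces it with $\sqrt{a_i/\lambda}$, simultaneously for all $i$. There is no gain in order when all $a_i$ are comparable. The next subsection shows that this is unavoidable in the worst case for algorithms of this type.

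### C. Lower Bound

We consider algorithms started at $x^{(0)}=0$. In each round, an agent may perform any finite amount of local computation, and then either stay silent or broadcast any number of scalars and vectors in $\mathbb R^d$. We use three properties.

- **(A1) Deterministic and anonymous.** All agents run the same deterministic program. Its inputs are the local cost, the weights and local labels of the agent's links, the messages received, and common constants such as $n,L,\beta,\epsilon$.
- **(A2) Coordinate-blind.** Suppose one permutation of the coordinates is applied to the local cost and to all received vectors. Then the vectors that the agent produces undergo the same permutation, while its scalars and its decisions to broadcast are unchanged.
- **(A3) Zero-respecting.** A coordinate becomes *known* to an agent once it is nonzero in a gradient that the agent has evaluated or in a vector that it has received. Every vector that the agent queries, sends or outputs vanishes on the coordinates unknown to it.

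Algorithm 1 and ET-DOGT satisfy (A1)–(A3), since they use only gradients, linear combinations and comparisons of norms.

Call a round *active* if some agent broadcasts in it. The next lemma is a form of the standard chain argument [2], [17], [18]. A proof is included in the Appendix.

*Lemma 6:* There is an absolute constant $c_0>0$ with the following property. Let $A,B$ be sets of agents with $|A|=|B|\ge n/4$ at graph distance at least $h\ge1$, and let $0<\epsilon\le c_0L\Delta$. Then there are costs $g_i$ with $L$-Lipschitz gradients and average $g$ such that:

a) $g(0)-\inf g\le\Delta$, and $\|\nabla g_i(0)\|^2\le L\Delta$ for all $i$;

b) $\|\nabla g(x)\|^2>\epsilon$ whenever the last coordinate of $x$ is zero;

c) under (A3), no agent knows the last coordinate before $c_0hL\Delta/\epsilon$ active rounds have been completed.

*Theorem 2:* Let $0<2(1-\beta)\le a\le1/2$ and $0<\epsilon\le c_0L\Delta$. There exist a network with link labels, a dimension $d$, and costs satisfying Assumptions 1 and 2, with $1-p_{ii}=a$ for all $i$, $\Delta_f\le\Delta$ and $\zeta^2\le L\Delta$, such that the following holds. Under any algorithm satisfying (A1)–(A3), every agent broadcasts at least

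$$\frac{c_0}{\sqrt2}\sqrt{\frac{1-p_{ii}}{1-\beta}}\;\frac{L\Delta}\epsilon$$

times before the average $\overline x$ of the outputs satisfies $\|\nabla f(\overline x)\|^2\le\epsilon$.

*Proof:* Let $m=\lfloor\sqrt{a/(2\lambda)}\rfloor\ge1$ and $n=4m$. Take the cycle $\mathbb Z_n$ with $p_{i,i\pm1}=a/2$, and label the links at every agent consistently as left and right. The eigenvalues of $P$ are nonnegative, and

$$\sigma_2(P)=1-2a\sin^2(\pi/n)\le1-8a/n^2\le\beta .$$

The sets $A=\{1,\dots,m\}$ and $B=\{2m+1,\dots,3m\}$ are at distance $h=m+1\ge\sqrt{a/(2\lambda)}$. Let $g_i$ be given by Lemma 6 with parameters $\Delta/n$ and $\epsilon/n$.

We combine all rotations of this instance. For $x=(x^{[b]})_{b\in\mathbb Z_n}$, define

$$f_i(x)=\sum_{b\in\mathbb Z_n}g_{i-b}(x^{[b]}),\qquad\text{so that}\qquad f(x)=\sum_{b\in\mathbb Z_n}g(x^{[b]}).$$

The summands involve disjoint blocks of variables, so each $\nabla f_i$ is $L$-Lipschitz. Part a) gives $\Delta_f\le\Delta$ and $\zeta^2\le\max_i\|\nabla f_i(0)\|^2\le L\Delta$.

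Part c) applies to each block separately. Hence, before $c_0hL\Delta/\epsilon$ active rounds are completed, the last coordinate of every block of $\overline x$ is zero. Part b) then gives $\|\nabla f(\overline x)\|^2>n\cdot\epsilon/n=\epsilon$.

It remains to show that every agent broadcasts in every active round. Let $\Pi$ be the coordinate permutation defined by $(\Pi x)^{[b]}=x^{[b-1]}$. Then $f_{i+1}(\Pi x)=f_i(x)$.

We claim that, for every $i$, the history of agent $i+1$ is that of agent $i$ with $\Pi$ applied to all vectors. This holds initially. Suppose it holds before some round. By (A1) and (A2), the two agents then make the same decision in that round, and their messages differ by $\Pi$. The same is true of their left neighbors and of their right neighbors, so the messages they receive also differ by $\Pi$. The claim follows by induction, and all agents broadcast in the same rounds. ■

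*Remark 2:* On these instances $\log n=O(\sqrt{a/\lambda})$, so Theorems 1 and 2 agree up to an absolute constant when $\rho_0=\sqrt\epsilon/L$. The optimality is in the worst case over networks with given $p_{ii}$ and $\beta$, in sufficiently high dimension. It is not asserted for each individual network.

## V. Examples

In this section, $\Delta_f\le\Delta$, $\zeta^2\le L\Delta$, $\epsilon\le c_0L\Delta$ and $\rho_0=\sqrt\epsilon/L$. Total broadcast counts are stated in units of $L\Delta/\epsilon$. By Theorem 1, Algorithm 1 costs $O(\sum_i\sqrt{a_i/\lambda})$.

Call an algorithm *lockstep* if all its agents broadcast in the same rounds. By Lemma 6, a zero-respecting lockstep algorithm costs $\Omega(nh)$ in the worst case whenever two sets of at least $n/4$ agents lie at distance $h$. This holds whatever weights it uses.

### A. Two Clusters Joined by a Path

Take a path with $\ell\ge2$ edges, and attach $\ell^2$ leaves to each end, so that $n=2\ell^2+\ell+1$. Give weight $1/4$ to the path edges and $1/(4\ell^2)$ to the leaf edges. Then $p_{ii}\ge1/2$, so $P$ is positive semidefinite.

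Fix an end $o$ of the path, take $z\in\mathbb R^n$, and let $\mathcal E=\langle z,\mathcal Lz\rangle$. Every path vertex satisfies $(z_i-z_o)^2\le4\ell\mathcal E$, and the squared differences along the leaf edges sum to at most $4\ell^2\mathcal E$. Therefore

$$\|\tilde z\|^2\le\sum_i(z_i-z_o)^2\le(8\ell n+8\ell^2)\mathcal E\le16\ell n\,\mathcal E,$$

and we may take $\lambda=1/(16\ell n)$. Each leaf contributes $O(n^{1/4})$ to the cost, and each of the $O(\sqrt n)$ path vertices contributes $O(n^{3/4})$. The total is $O(n^{5/4})$.

The two sets of leaves give the lockstep lower bound $\Omega(n^{3/2})$. Moreover, testing any weighted Laplacian with the position along the path, where leaves take the value of their end, shows that $\chi\ge\ell^3/2$. The bounds of [2]–[4] are therefore of order at least $n^{7/4}$ for every choice of weights.

### B. Networks with Polynomial Growth

Savings are also possible on regular graphs if the weights are designed offline. The following construction uses the path method for Poincaré inequalities [23].

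*Proposition 2:* Let a connected graph have diameter $D$, and let $J=\lfloor\log_2D\rfloor+1$. Suppose that, for $1\le R\le D$, every set of agents with pairwise distances at least $R$ has at most $C_0n/R^\kappa$ elements. Then there are $P$ and $\beta$ satisfying Assumption 1 with

$$\sum_i\sqrt{\frac{1-p_{ii}}{1-\beta}}\le4n\sqrt{C_0J}\sum_{j=0}^{J-1}2^{(3-\kappa)j/2}.$$

*Proof:* Let $A_j$ be a maximal set with pairwise distances at least $2^j$. Then $A_0$ contains all agents, and $A_J$ is a single agent $o$. For $j<J$, join each $v\in A_j$ to a nearest point of $A_{j+1}$ by a shortest path $\pi_{j,v}$. By maximality, this path has fewer than $2^{j+1}$ edges.

Following these paths routes every agent to $o$. Let $m_{j,v}$ be the number of agents whose route uses $\pi_{j,v}$, so that $\sum_vm_{j,v}=n$. Give each edge $e$ the weight

$$b_e=\sum_{(j,v):\,e\in\pi_{j,v}}2^{j+1}m_{j,v},$$

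and let $\mathcal L_b$ be the resulting Laplacian. Applying the Cauchy–Schwarz inequality over the $J$ levels, and then along each path, gives

$$\|\tilde z\|^2\le\sum_i(z_i-z_o)^2\le J\langle z,\mathcal L_bz\rangle .$$

Let $b_i$ denote the weighted degree of agent $i$. The path $\pi_{j,v}$ adds at most $2^{j+2}m_{j,v}$ to the degree of at most $2^{j+1}$ agents. Hence

$$\sum_i\sqrt{b_i}\le4\sum_{j<J}2^{3j/2}\sum_{v\in A_j}\sqrt{m_{j,v}}\le4\sum_{j<J}2^{3j/2}\sqrt{n|A_j|}.$$

Set $P=I-\mathcal L_b/(2\max_ib_i)$, which is positive semidefinite, and $1-\beta=1/(2J\max_ib_i)$. Then Assumption 1 holds and $(1-p_{ii})/(1-\beta)=Jb_i$. The bound $|A_j|\le C_0n2^{-\kappa j}$ completes the proof. ■

A $\kappa$-dimensional torus with equal side lengths satisfies the hypothesis, with $C_0$ depending only on $\kappa$. If its side length is divisible by four, it also contains two slabs of $n/4$ agents at distance $\Omega(n^{1/\kappa})$. The table summarizes the total broadcast counts.

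| Network | Algorithm 1 | Bounds from [2]–[4] | Any zero-respecting lockstep method |
|---|---|---|---|
| Two clusters | $O(n^{5/4})$ | order $n^{7/4}$ | $\Omega(n^{3/2})$ |
| 2-D torus | $O(n^{5/4}\sqrt{\log n})$ | order $n^{3/2}$ | $\Omega(n^{3/2})$ |
| 3-D torus | $O(n\log^{3/2}n)$ | order $n^{4/3}$ | $\Omega(n^{4/3})$ |

On the tori, Algorithm 1 uses the weights of Proposition 2, while the bounds from [2]–[4] use uniform weights. The designed weights have a smaller spectral gap, so the saving in broadcasts there comes with more rounds.

## VI. Conclusions

We developed a deterministic event-triggered gradient tracking method for smooth nonconvex problems on fixed undirected networks. It retains the convergence conclusions of [11], attains the accelerated round complexity, and bounds the broadcasts of each agent in terms of that agent's own weights. The leading term of this bound is worst-case optimal for algorithms satisfying (A1)–(A3).

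The numerical constants are large and have not been optimized, and we report no experiments, so the gains shown are asymptotic. Reducing these constants, removing the need to know $\beta$, and treating one-way or time-varying links remain open.

## APPENDIX

### A. Proof of Lemma 1

We drop the index $t$. By smoothness and (10),

$$f(\overline x^+)-f(\overline x)\le-\alpha\langle\nabla f(\overline x),\overline s\rangle+\frac{L\alpha^2}2\|\overline s\|^2 .$$

Substitute

$$2\langle\nabla f(\overline x),\overline s\rangle=\|\nabla f(\overline x)\|^2+\|\overline s\|^2-\|\nabla f(\overline x)-\overline s\|^2.$$

By (10), Jensen's inequality and Assumption 2,

$$\|\nabla f(\overline x)-\overline s\|^2\le\frac1n\sum_i\|\nabla f_i(\overline x)-\nabla f_i(x_i)\|^2\le\frac{L^2}n\|\tilde{\mathbf x}\|^2 .$$

Multiplying by $2/\alpha$ gives the claim. ■

### B. Proof of Lemma 6

Fix a nondecreasing $C^2$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\varphi(z)=\pi/2+\arctan z$. For $z\in\mathbb R^M$, with the convention $z_0=1$, define

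$$H_k(z)=\tfrac12\min\{z_k,0\}^2-\theta(z_{k-1})\varphi(z_k),\qquad H=\sum_{k=1}^MH_k .$$

Let $H_{\rm odd}$ and $H_{\rm even}$ be the sums over odd and even $k$. Terms of equal parity involve disjoint variables. Hence both sums have $L_0$-Lipschitz gradients for an absolute constant $L_0\ge1$. Also,

$$H(0)-\inf H\le\pi M,\qquad \|\nabla H_{\rm odd}(0)\|=1,\qquad \nabla H_{\rm even}(0)=0.$$

Suppose $z_M=0$, and let $k$ be the first index with $z_k<1$. Then $\theta(z_{k-1})=1$. Since $\theta'\ge0$ and $\varphi>0$,

$$\partial_kH(z)\le\min\{z_k,0\}-\frac1{1+z_k^2}\le-\frac12 . \tag{13}$$

Set $c_0=1/(384L_0)$, $\tau=9L_0\sqrt\epsilon/L$, and $M=\lfloor L\Delta/(128L_0\epsilon)\rfloor\ge3$. Define

$$g_i(x)=\frac{L\tau^2}{L_0}\cdot\begin{cases}H_{\rm odd}(x/\tau),&i\in A,\\ H_{\rm even}(x/\tau),&i\in B,\\ 0,&\text{otherwise}.\end{cases}$$

Each $\nabla g_i$ is $L$-Lipschitz, and

$$g(x)=\frac{|A|}n\,\frac{L\tau^2}{L_0}H(x/\tau),\qquad \frac14\le\frac{|A|}n\le\frac12 .$$

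a) We have $g(0)-\inf g\le81\pi L_0M\epsilon/(2L)\le\Delta$ and $\|\nabla g_i(0)\|^2\le81\epsilon\le L\Delta$.

b) If $x_M=0$, then (13) gives $\|\nabla g(x)\|\ge9\sqrt\epsilon/8$.

c) If $z_k=0$, then $\partial_kH_k(z)=-\theta(z_{k-1})$, and $\partial_kH_j(z)=0$ for $j\ne k$ because $\theta'(0)=0$. So an agent can learn coordinate $k$ from its own gradient only if it holds $H_k$ and, for $k\ge2$, already knows coordinate $k-1$.

Every other agent must receive coordinate $k$ through messages, which travel one hop per active round. The holders of $H_k$ and $H_{k+1}$ are at distance at least $h$. Thus at least $h$ active rounds separate the first appearances of coordinates $k$ and $k+1$. Coordinate $M$ therefore requires at least $(M-1)h\ge c_0hL\Delta/\epsilon$ active rounds. ■
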